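\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Sorting Proof of the Timestomping Vulnerability of Fully Connected Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Poisson gossip model of Kaswan and Ulukus, in which an oblivious adversary controls the timestamps at one of $n$ fully connected nodes. It marks outgoing packets as current with probability $p$, and incoming gossip as outdated with probability $q$. They showed that this attack can raise the expected age from $O(\log n)$ to order $n$. We give a short proof based on one observation: when the packets at the uninfected nodes are sorted by their claimed timestamps, they move as in a line network. Adding the delays along this line gives the expected age exactly, for all $n\geq 2$, $p$ and $q$. For fixed $p$ and $q$, the age at an uninfected node is $\Theta(n)$ if $p>0$ and $q=1$, and $\Theta(\log n)$ otherwise. For each $n$, it is maximized over $(p,q)$ at $p=q=1$. We also give short proofs of their companion results on the meddler in the middle attack and the unidirectional ring.
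\end{abstract}

\section{Introduction}

In a gossip network, nodes pass updates from a source to one another at random times, and each node keeps the packet with the latest timestamp. Freshness is measured by the age of information, which is the time since the source generated the stored packet. With truthful timestamps, the expected age is of order $\log n$ in a fully connected network (FCN) of $n$ nodes \cite{YatesTimely}, and of order $\sqrt n$ in a ring \cite{Buyukates}. Both results use a recursion over subsets of nodes, which Yates derived from a stochastic hybrid system (SHS) model. Maranzatto and Michelen \cite{MM} later identified the age with a first passage time by reversing time, and \cite{MU} recovered the recursion from this identity. These works have no adversary.

Kaswan and Ulukus \cite{KU} studied \emph{timestomping}, in which the timestamps at one infected node are forged. Their main result concerns the FCN. The age becomes linear in $n$ if the infected node refuses all gossip and passes off a fixed positive fraction of its packets as current. It stays logarithmic if the infected node accepts a fixed positive fraction of the gossip. The most harmful oblivious policy refuses all gossip and marks everything it sends as current. Their proof derives an SHS recursion for the packet with the latest claimed timestamp among $k$ given nodes. It estimates this recursion three times, each time by altering a denominator, changing variables and iterating, and it uses a further backward induction for optimality. The conference version \cite{KUconf} uses the same recursion with large-$n$ approximations.

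In this paper, we follow instead the packet with the \emph{$k$th latest} claimed timestamp among all uninfected nodes. For $k\geq2$, it can only be replaced by the $(k-1)$th, and this happens at a constant rate. The expected ages of consecutive packets in the sorted list therefore differ by a known amount, and averaging over the list gives a harmonic sum. Every part of the main result is read off from this one formula (Theorem~\ref{thm:fcn}). The formula also gives the leading constants, and it covers $p=1$, $q<1$, where the bound \cite[(21)]{KU} is infinite.

The reduction by sorting appears to be new for this problem, but it has close relatives. That average age adds up along a memoryless line network is due to Yates \cite{YatesLine}. The cancellation that produces our harmonic sum is the one in Janson's computation of distances in a randomly weighted complete graph \cite{Janson}. Lists that evolve by inserting a copy and shifting later entries occur in the lookdown construction of Donnelly and Kurtz \cite{DK}. Lemma~\ref{lem:slots} below is a form of the standard SHS balance equation \cite{YatesTimely}, read backward in time in the spirit of \cite{MM}. We prove it directly, and no proof here depends on a cited result.

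We then treat the two companion results of \cite{KU}. For the meddler in the middle (MITM) attack, two comparisons of rates replace an induction and an iterated recursion. For the unidirectional ring network (URN), which is already a line, we condense the argument of \cite{KU} and claim no new idea.

Throughout, $\log$ is the natural logarithm. The notations $O(\cdot)$, $o(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ refer to $n\to\infty$ with $p$ and $q$ fixed.

\section{System Model and Age Characterization}\label{sec:model}

The FCN has a source, node $0$, and $n\geq2$ user nodes. Nodes in $\mathcal N_R=\{1,\ldots,n-1\}$ are \emph{regular}, and node $n$ is \emph{infected}. Transmissions follow independent Poisson processes. The source sends a newly generated, truthfully stamped packet to each user at rate $\frac{\lambda}{n}$. Each user sends its stored packet to each other user at rate $\frac{\lambda}{n-1}$. A receiver accepts a packet if its claimed timestamp is strictly later than that of the stored packet. At time $0$, all users hold the packet generated and stamped at time $0$. We take $\lambda=1$; for general $\lambda$, divide all ages by $\lambda$.

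The adversary restamps each packet leaving node $n$ with the current time with probability $p$, and with $0$ otherwise. It restamps each gossip packet entering node $n$ with $0$ with probability $q$, and with the current time otherwise. These choices are independent, and source packets are not altered. Packets stamped $0$ are never accepted, so we ignore them. Thus, node $n$ sends to each regular node at rate $\frac{p}{n-1}$ and receives from each at rate $\frac{1-q}{n-1}$, and all these packets carry the current time and are accepted.

Let $X_i(t)$ be the true age of the packet at node $i$. We seek $v_i=\lim_{t\to\infty}\mathbb E[X_i(t)]$. Almost surely, no two transmissions are simultaneous, so each positive timestamp is issued only once. Hence regular nodes with equal timestamps hold identical packets, and it will not matter how ties are broken.

A \emph{slot} is a rule that selects a packet from the current state, such as ``the packet at node $n$.'' Let $Y_a(t)$ be the true age in slot $a$. Slot $0$ is the source, with $Y_0=0$. A transmission \emph{copies $b$ into $a$} if $Y_a$ just after it equals $Y_b$ just before it. A finite family of slots containing $0$ has \emph{copying rates} $\mu_{ab}$ if the following holds for each $a\neq0$ and in every state. There are disjoint classes of transmissions, one for each slot $b\neq a$, such that class $b$ has total rate $\mu_{ab}$ and copies $b$ into $a$, and all other transmissions leave $Y_a$ unchanged. The classes may depend on the state, but the numbers $\mu_{ab}$ may not.

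\begin{lemma}\label{lem:slots}
Suppose a family of slots has copying rates $\mu_{ab}$, and the Markov chain that jumps from $a$ to $b$ at rate $\mu_{ab}$ can reach $0$ from every slot. Then $w_a=\lim_{t\to\infty}\mathbb E[Y_a(t)]$ exists, is finite, and equals the mean time for this chain to reach $0$ from $a$. Moreover,
\begin{align}\label{eq:balance}
\sum_b\mu_{ab}(w_a-w_b)=1,\qquad a\neq0.
\end{align}
\end{lemma}

\begin{Proof}
Let $y_a(t)=\mathbb E[Y_a(t)]$. Ages lie in $[0,t]$ and grow at unit rate between transmissions, so conditioning on the state at time $t$ gives $y_a'=1+\sum_b\mu_{ab}(y_b-y_a)$ for $a\neq0$. That is, $y'=\mathbf 1+Qy$ and $y(0)=0$, where $Q$ is the generator of the chain with row and column $0$ deleted. Hence $y_a'(t)=(e^{tQ}\mathbf 1)_a=\mathbb P_a(T>t)$, where $T$ is the hitting time of $0$. This probability decays exponentially, since the chain is finite. So $y_a(t)\to\mathbb E_a[T]<\infty$ and $y_a'(t)\to0$, which gives \eqref{eq:balance}.
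\end{Proof}

\section{Fully Connected Network}\label{sec:fcn}

By symmetry, all regular nodes have the same expected age. Define
\begin{align}
c_k=k+p-\frac1n,\qquad h=\sum_{k=1}^{n-1}\frac1{c_k},\qquad \theta=\frac{p}{c_1}.
\end{align}

\begin{theorem}\label{thm:fcn}
In the FCN, for all $n\geq2$ and $p,q\in[0,1]$,
\begin{align}\label{eq:exact}
v_1=h+\theta v_n,\qquad v_n=\frac{1+(1-q)h}{\frac1n+(1-q)(1-\theta)}.
\end{align}
For fixed $p$ and $q$, the ages scale as follows.
\begin{enumerate}
\item If $p>0$ and $q=1$, then $v_n=n$ and $v_1=\frac{p}{1+p}\,n+\log n+O(1)$.
\item If $p=0$, then $v_1=\log n+O(1)$. Here $v_n=\log n+O(1)$ if $q<1$, and $v_n=n$ if $q=1$.
\item If $p>0$ and $q<1$, then $v_1$ and $v_n$ are both $(1+p)\log n+O(1)$.
\end{enumerate}
For each $n$, the choice $p=q=1$ maximizes both $v_1$ and $v_n$ over $(p,q)\in[0,1]^2$.
\end{theorem}

Rank the regular nodes by claimed timestamp, latest first, and let slot $[k]$ be the packet at the node of rank $k$. Let slot $n$ be the packet at the infected node.

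\begin{lemma}\label{lem:sort}
The slots $0,n,[1],\ldots,[n-1]$ have the following copying rates. For $k\geq2$, slot $[k]$ copies only $[k-1]$, at rate
\begin{align}
\mu_k=\frac{n-k}{n-1}\,c_k.
\end{align}
Slot $[1]$ copies $0$ at rate $1-\frac1n$ and $n$ at rate $p$, for a total of $\mu_1=c_1$. Slot $n$ copies $0$ at rate $\frac1n$ and each $[k]$ at rate $\frac{1-q}{n-1}$.
\end{lemma}

\begin{Proof}
Consider a packet of rank $i$ sent to the regular node of rank $j$. A packet from the source or the infected node carries the current time, so we give it rank $i=0$. If $i>j$, nothing changes. If $i<j$, the $j$th entry of the sorted list is deleted, and the arriving packet is inserted at position $i+1$. (This also describes a tie, where the two packets are identical.) The effect is that each position $k$ with $i<k\leq j$ takes the packet that had rank $k-1$, and the other positions are unchanged.

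For a given $k$, there are $n-k$ receivers with $j\geq k$. Each receives packets with $i<k$ at total rate
\begin{align}
\frac1n+\frac{p}{n-1}+\frac{k-1}{n-1}=\frac{c_k}{n-1},
\end{align}
which gives $\mu_k$. For $k=1$, the new entry is the arriving packet itself, and the first two terms give the rates from $0$ and from $n$. The rates for slot $n$ are those of the model.
\end{Proof}

Lemma~\ref{lem:slots} applies, and \eqref{eq:balance} reads
\begin{align}
w_{[1]}=\theta v_n+\frac1{\mu_1},\qquad w_{[k]}=w_{[k-1]}+\frac1{\mu_k}\quad(k\geq2).
\end{align}
Sorting does not change the sum of the ages, so $v_1$ is the average of $w_{[1]},\ldots,w_{[n-1]}$. The delay $1/\mu_k$ occurs in $n-k$ of these $n-1$ terms. Therefore
\begin{align}
v_1=\theta v_n+\sum_{k=1}^{n-1}\frac{n-k}{n-1}\cdot\frac1{\mu_k}=\theta v_n+h.
\end{align}
At slot $n$, \eqref{eq:balance} reads $(\frac1n+1-q)v_n=1+(1-q)v_1$. Substituting for $v_1$ proves \eqref{eq:exact}.

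Since $k-\frac12\leq c_k\leq k+1$, we have $h=\log n+O(1)$. Also, $\theta=\frac{p}{1+p}+O(\frac1n)$. The three cases follow by inserting these values in \eqref{eq:exact}.

\subsection{FCN Case 1: $p>0$, $q=1$}
Here $v_n=n$, so $v_1=h+\theta n=\frac{p}{1+p}\,n+\log n+O(1)$.

\subsection{FCN Case 2: $p=0$, $q\leq1$}
Here $\theta=0$, so $v_1=h$. Further, $v_n=h+O(1)$ if $q<1$, and $v_n=n$ if $q=1$.

\subsection{FCN Case 3: $p>0$, $q<1$}
The denominator in \eqref{eq:exact} is $\frac{1-q}{1+p}+O(\frac1n)$. So $v_n=(1+p)h+O(1)$ and $v_1=h+ph+O(1)$.

\medskip
It remains to find the optimal policy. As $h\leq\frac{n-1}{c_1}=n(1-\theta)$, formula \eqref{eq:exact} gives $v_n\leq n$, and hence
\begin{align}
v_1\leq h+\theta n=n-\sum_{k=1}^{n-1}\left(\frac1{c_1}-\frac1{c_k}\right)=n-\sum_{k=1}^{n-1}\frac{k-1}{c_1c_k}.
\end{align}
Both bounds are equalities when $q=1$. Every $c_k$ increases with $p$, so the right side is nondecreasing in $p$ and is largest at $p=1$. This completes the proof of Theorem~\ref{thm:fcn}.\hfill$\blacksquare$

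\medskip
The explicit bounds \cite[(12), (16)]{KU} are also contained in \eqref{eq:exact}. They result from replacing each $c_k$ by $k+1$ and, when $p\geq\frac1n$, by $k$.

\section{MITM Attack on Fully Connected Network}\label{sec:mitm}

In this variant, all $n$ users gossip honestly. The source updates meant for node $n$ go instead to an outside node $A$. Node $A$ sends its packet, stamped with the current time, to node $n$ alone, at rate $1$.

\begin{theorem}
Under the MITM attack, for all $n\geq2$, we have $\frac n4\leq v_1\leq n$ and $v_n\geq\frac n2$.
\end{theorem}

\begin{Proof}
As in \cite{KU}, for a nonempty set $S$ of users, let slot $S$ be the packet in $S$ with the latest claimed timestamp. This slot copies $S\cup\{i\}$ at rate $\frac{|S|}{n-1}$ for each user $i\notin S$. It copies $0$ at rate $\frac{|S\setminus\{n\}|}{n}$, and it copies $A$ at rate $1$ if $n\in S$. Slot $A$ copies only $0$, at rate $\frac1n$.

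Run the chain of Lemma~\ref{lem:slots} from $\{1\}$. While $n\notin S$, the rate of adding $n$ exceeds the rate of jumping to $0$, so $n$ is added with probability at least $\frac12$. Once $n\in S$, the rate of jumping to $A$ exceeds the rate of jumping to $0$, so $A$ is then reached with probability at least $\frac12$. From $A$, the mean time to reach $0$ is $n$. Thus $v_1\geq\frac n4$, and starting from $\{n\}$ gives $v_n\geq\frac n2$. Every nonzero slot reachable from $\{1\}$ jumps to $0$ at rate at least $\frac1n$, so $v_1\leq n$.
\end{Proof}

\section{Unidirectional Ring Network}\label{sec:urn}

We return to the adversary of Section~\ref{sec:model}, but now each user sends only to its successor. The link $i\to i+1$ has rate $1$ for $1\leq i\leq n-2$. The links $n-1\to n$ and $n\to1$ have effective rates $1-q$ and $p$. The source rates are unchanged.

\begin{theorem}
In the URN, let $m\in\mathcal N_R$. For fixed $p$ and $q$, we have $v_n=n$ if $q=1$, and $v_n=O(\sqrt n)$ if $q<1$. Further:
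\begin{enumerate}
\item Let $p>0$ and $q=1$, and fix $\epsilon,\alpha>0$. Then $v_m=\Theta(n)$ for $m=O(\sqrt n)$, $v_m=\Theta(\sqrt n)$ for $m=\Omega(n^{1/2+\epsilon})$, and $v_m=\Theta(\sqrt n+n^{1-\alpha/2})$ for $m=\lceil\sqrt{\alpha n\log n}\,\rceil$.
\item If $p=0$, then $v_m=\Theta(\sqrt n+\frac nm)$.
\item If $p>0$ and $q<1$, then $v_m=O(\sqrt n)$, uniformly in $m$.
\end{enumerate}
For each $n\geq2$, the choice $p=q=1$ maximizes the age at every node over $(p,q)\in[0,1]^2$.
\end{theorem}

Take as slots $0$, node $n$, and the latest-stamped packet of each interval of regular nodes. Let $u_k$ be the limiting expected age for $\{m-k+1,\ldots,m\}$. Packets enter this interval only from the source and at its first node. So \eqref{eq:balance} gives $(1+\frac kn)u_k=1+u_{k+1}$ for $k<m$, together with
\begin{align}\label{eq:ends}
u_m=\frac{1+pv_n}{p+\frac mn},\qquad v_n=\frac{1+(1-q)v_{n-1}}{\frac1n+1-q}.
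\end{align}
Multiplying the $k$th equation by $\rho_k=\prod_{j=1}^k(1+\frac jn)^{-1}$ and summing over $k<m$ gives
\begin{align}\label{eq:ring}
v_m=\sigma_m+\rho_{m-1}u_m,\qquad \sigma_m=\sum_{k=1}^{m-1}\rho_k.
\end{align}
Since $\frac x2\leq\log(1+x)\leq x$ on $[0,1]$, we have $e^{-k^2/n}\leq\rho_k\leq e^{-k^2/(4n)}$ for $0\leq k\leq n$. Hence $\sigma_m\leq\int_0^\infty e^{-x^2/(4n)}dx\leq2\sqrt n$ for all $m$, and $\sigma_m\geq\lfloor\sqrt n\rfloor/e$ for $m>\sqrt n$.

If $q=1$, then \eqref{eq:ends} gives $v_n=n$. If $q<1$, it gives $v_n\leq\frac1{1-q}+v_{n-1}$. Taking $m=n-1\geq\frac n2$ in \eqref{eq:ends} and \eqref{eq:ring} gives $v_{n-1}\leq2\sqrt n+2+\frac23v_n$. Together these yield $v_n=O(\sqrt n)$.

\subsection{URN Case 1: $p>0$, $q=1$}
Here $u_m=\Theta(n)$, so $v_m=\sigma_m+\Theta(n\rho_{m-1})$. In the first range of $m$, $\rho_{m-1}=\Theta(1)$. In the second, $n\rho_{m-1}\to0$. In the third, $\log(1+x)=x+O(x^2)$ gives
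\begin{align}
-\log\rho_{m-1}=\frac{m(m-1)}{2n}+O\!\left(\frac{m^3}{n^2}\right)=\frac\alpha2\log n+o(1).
\end{align}
The bounds on $\sigma_m$ now give all three claims.

\subsection{URN Case 2: $p=0$, $q\leq1$}
Here $v_m=\sigma_m+\rho_{m-1}\frac nm\leq2\sqrt n+\frac nm$. The matching lower bound comes from $\rho_{m-1}\geq1/e$ if $m\leq\sqrt n$, and from $\sigma_m$ otherwise.

\subsection{URN Case 3: $p>0$, $q<1$}
Here $u_m\leq\frac1p+v_n$, so $v_m\leq2\sqrt n+\frac1p+v_n=O(\sqrt n)$.

\medskip
Finally, every nonzero slot copies $0$ at rate at least $\frac1n$, so $v_n\leq n$ by Lemma~\ref{lem:slots}. Then \eqref{eq:ends} gives $u_m\leq n-\frac{m-1}{p+m/n}$. Both bounds are equalities when $q=1$, and the second is largest at $p=1$. By \eqref{eq:ring}, the choice $p=q=1$ maximizes every age.\hfill$\blacksquare$

\section{Numerical Results}

We report no simulations, but include one exact check against \cite{KU}. In the FCN with $n=3$ and $p=q=1$, we have $c_1=\frac53$, $c_2=\frac83$ and $v_3=3$. So \eqref{eq:exact} gives $v_1=\frac35+\frac38+\frac95=\frac{111}{40}$. The recursion \cite[(7)]{KU} gives $\frac{12}5$ for the pair of regular nodes, and then $v_1=(1+\frac65+\frac32)/\frac43=\frac{111}{40}$, in agreement.

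\section{Conclusion}

We showed that sorting by claimed timestamp turns the regular nodes of a fully connected gossip network into a line with constant rates. The adversary's packets enter only at the head of this line, where they make up a fraction $\theta$ of the arrivals. A regular node therefore has age $h+\theta v_n$: a logarithmic spreading delay plus a share of the infected node's age. The scaling laws and the optimal oblivious policy of \cite{KU} follow from this identity and the balance equation at the infected node. The reduction uses the equality of the rates among regular nodes, and we make no claim for other topologies beyond the two variants treated above.

\end{document}
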